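# Globally optimal safe disturbance sets and the number of vertices they need

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disturbance set is safe for a stable linear system if every output it can produce lies in a given polytope. We seek the safe set whose reachable outputs come closest to this polytope, among all compact convex sets containing the origin. The polytope is assumed to contain the origin in its interior. Given its vertices and a stability margin, one linear program solves the problem globally to accuracy $\varepsilon$. We then determine how many vertices a solution needs. With at most two disturbance inputs, some exact optimum is a polygon whose vertex count is bounded independently of the dynamics. With three inputs, there is an open set of third-order systems, with a fixed constraint set and objective, on which no semialgebraic set is optimal and $\Theta(\log(1/\varepsilon))$ vertices are needed. With $n_w\ge3$ inputs, the worst case over all stable systems is $\Theta(\varepsilon^{-(n_w-1)/2})$ vertices. Finally, under natural rank conditions, the volume of the disturbance set or of its reachable output set can be maximized from halfspace data alone. The algorithm is randomized, and runs in time polynomial in the input length, $1/\varepsilon$ and the inverse stability margin.

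## I. Introduction

Robust positive invariant (RPI) sets describe the behavior of a linear system driven by disturbances from a known set [3], [4]. In hierarchical, decentralized and reduced-order control, that set is itself a design variable. One wants it to be as large as the constraints allow.

Mulagaleti, Bemporad and Zanon [1], [2] formulated this as an inverse reachability problem: the reachable output set must lie in a constraint polytope and be as close to it as possible. In [2] the disturbance set has prescribed facet normals. In [1] it is the convex hull of $N$ boxes, and a bilinear program is solved to local optimality. Other methods make a given invariant set robust [5], scale a given shape [6], or adjust sets from a chosen family [7]. None of these bounds the loss relative to the best set of arbitrary shape.

A basic question is therefore open. The reachable set is an infinite Minkowski sum and is usually not a polytope. Can the *optimal disturbance set* nevertheless be described finitely, and how large must $N$ be? Theorem 1 gives an answer that is sharp in its dependence on the accuracy.

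- For $n_w\le2$, a number of boxes independent of the dynamics attains the exact infinite-horizon optimum.
- For $n_w=3$, this fails on an open set of systems with three states. On that set, no polytope, ellipsoid or projected spectrahedron is optimal.
- For $n_w\ge3$, we give matching upper and lower bounds, both for a fixed system and uniformly over systems.

The upper bound for a fixed system comes from a linear program (LP) with a global optimality guarantee. We also treat volume maximization, which is left open in [1, Remark 3]. There the vertices of the constraint set are not needed.

Several of our tools are classical. Optimization over convex sets under Minkowski addition is developed in [10]. Polygons occur as optimal shapes in other planar problems [11]. Our lower bounds are quantitative forms of Shephard's argument that chains of triangular faces prevent Minkowski decomposition [12], and one uses a spiral tiling of the kind studied in [13]. Volume has been maximized over fixed classes of invariant polytopes using the Brunn–Minkowski inequality [8]. The complexity of Minkowski's reconstruction problem is studied in [18].

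Section III defines the problem and states the main theorem. Section IV gives the LP and the general upper bounds, and Section V treats two inputs. Section VI constructs the examples behind the lower bounds. Section VII treats volume.

## II. Preliminaries

We write $\oplus$ for Minkowski addition, $\mathcal K-\mathcal K:=\mathcal K\oplus(-\mathcal K)$, and $h_{\mathcal K}(p):=\max_{z\in\mathcal K}\langle p,z\rangle$ for the support function. The Euclidean norm is $|\cdot|$, and $M_i$ is the $i$-th row of a matrix $M$, except where an indexed family of matrices is defined. Vector inequalities are componentwise.

**Proposition 1** [9], [14]. Let $\mathcal K\subset\mathbb R^n$ be nonempty, compact and convex.

(a) If $\mathcal K$ is a polygon, it is a finite Minkowski sum of triangles and segments, possibly degenerate.

(b) For $\theta\in(0,1)$ there are $c\in\mathcal K$ and a polytope $\mathcal P$ with $O(\theta^{-(n-1)/2})$ vertices such that $(1-\theta)\mathcal K+\theta c\subseteq\mathcal P\subseteq\mathcal K$. The implied constant depends only on $n$.

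(c) If $c$ is the centroid of $\mathcal K$, then $\mathcal K-\mathcal K\subseteq(n+1)(\mathcal K-c)$. □

Part (b) is the Bronshtein–Ivanov theorem, applied after putting $\mathcal K$ in John position within its affine hull.

## III. Problem Definition

Consider the system
$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t),$$
with $x\in\mathbb R^{n_x}$, $w\in\mathbb R^{n_w}$ and $y\in\mathbb R^{n_y}$. Its Markov parameters are $M_0:=D$ and $M_{t+1}:=CA^tB$. The constraint set $\mathcal Y=\{y:Gy\le g\}$ has $m_{\mathcal Y}$ inequalities and vertices $y_1,\dots,y_{v_{\mathcal Y}}$.

**Assumption 1.** The spectral radius of $A$ is at most $1-2\eta$ for some $\eta\in(0,1/2]$. The set $\mathcal Y$ is bounded and $g>0$. □

This assumption holds throughout. Let $\sigma$ be the least number with $-\mathcal Y\subseteq\sigma\mathcal Y$. For a compact convex set $\mathcal W\ni0$, define
$$\mathcal S_s(\mathcal W):=\bigoplus_{t=0}^sM_t\mathcal W,\qquad \mathcal Y_{\rm m}(\mathcal W):=\bigoplus_{t=0}^\infty M_t\mathcal W .$$
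We call such a set $\mathcal W$ *safe* if $\mathcal Y_{\rm m}(\mathcal W)\subseteq\mathcal Y$.

As in [1], a user-chosen matrix $H$ defines the distance
$$\mathrm d(\mathcal S):=\min\{\mathbf 1^\top e:\ e\ge0,\ \mathcal Y\subseteq\mathcal S\oplus\{y:Hy\le e\}\}.$$
The design problem is
$$J^*:=\min_{\mathcal W\text{ safe}}J(\mathcal W),\qquad J(\mathcal W):=\mathrm d(\mathcal Y_{\rm m}(\mathcal W)).\tag{1}$$
We measure accuracy against the total width $\Delta:=\sum_k\big(h_{\mathcal Y}(H_k^\top)+h_{\mathcal Y}(-H_k^\top)\big)$. A safe set is *$\varepsilon$-optimal* if $J(\mathcal W)\le J^*+\varepsilon\Delta$.

**Lemma 1.** The function $\mathrm d$ is nonincreasing under inclusion and Lipschitz in the Hausdorff metric. For compact convex $\mathcal S$, $\theta\in[0,1]$ and $\bar y\in\mathcal Y$,
$$\mathrm d(\mathcal S)\le\mathrm d(\mathcal S\oplus\theta\mathcal Y)+\theta\Delta,\qquad \mathrm d((1-\theta)\mathcal S+\theta\bar y)\le\mathrm d(\mathcal S)+\theta\Delta.\tag{2}$$
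Moreover, the minimum in (1) is attained. □

*Proof.* Monotonicity is immediate. Adding a set $\mathcal E\ni0$ to $\mathcal S$ can be replaced by adding $h_{\mathcal E}(H_k^\top)$ to each $e_k$. This gives the Lipschitz property and the first inequality. The second follows from
$$y-(1-\theta)z-\theta\bar y=(1-\theta)(y-z)+\theta(y-\bar y).$$

Let $\mathcal N:=\bigcap_t\ker M_t$. Projecting $\mathcal W$ onto $\mathcal N^\perp$ leaves $\mathcal Y_{\rm m}(\mathcal W)$ unchanged. Every safe subset of $\mathcal N^\perp$ lies in the compact set
$$\mathcal U:=\{w\in\mathcal N^\perp:M_tw\in\mathcal Y\text{ for all }t\}.$$
The map $\mathcal Y_{\rm m}$ is continuous, so Blaschke's selection theorem gives a minimizer. ∎

Let $V(\varepsilon)$ be the least number of vertices of an $\varepsilon$-optimal polytope, with $V(\varepsilon)=\infty$ if there is none. A point is a degenerate box, and a box has at most $2^{n_w}$ vertices. The least number of boxes in the parametrization of [1] therefore lies between $2^{-n_w}V(\varepsilon)$ and $V(\varepsilon)+1$. Define
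$$s(\varepsilon):=\Big\lceil\frac1\eta\Big(n_x\ln\frac2\eta+\ln\frac{2(1+\sigma)}{\varepsilon}\Big)\Big\rceil .$$

**Theorem 1.**

(a) If $n_w\le2$, then $V(0)\le3(m_{\mathcal Y}+n_yv_{\mathcal Y})$.

(b) For every $n_w$ and $\varepsilon\in(0,1)$,
$$V(\varepsilon)\le\min\big\{1+v_{\mathcal Y}(s(\varepsilon)+1),\ K\varepsilon^{-(n_w-1)/2}\big\},$$
where $K$ depends only on $n_w$. An $\varepsilon$-optimal polytope meeting the first bound is computed by one LP.

(c) There are a rectangle $\mathcal Y$, a single-row matrix $H$, and a nonempty open set of stable systems $(A,B,C,D)$ with $n_x=n_w=3$ and $n_y=2$, with the following property. For each of these systems, no semialgebraic set is optimal and $V(\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

(d) Let $n_w\ge3$, $\mathcal Y=[-1,1]^3$ and $H=[I\ \ {-I}]^\top$. For every sufficiently small $\varepsilon>0$ there is a system, with nilpotent $A$ and $O(\varepsilon^{-(n_w-1)/2})$ states, for which $J^*=0$ and $V(\varepsilon)\ge c\,\varepsilon^{-(n_w-1)/2}$. The constants depend only on $n_w$. □

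**Remark 1.** The matrix $H$ in (c) rewards reachability of one output while the other is only constrained, as suggested in [1, Remark 2]. The data $\mathcal Y$ and $H$ in (d) are of the form used in the benchmarks of [1]. □

## IV. Solving Problem (1)

### A. Truncation of the reachable set

We first bound the tail of the Minkowski sum for all disturbance sets at once.

**Lemma 2.** Let $\varepsilon\in(0,1)$ and $s\ge s(\varepsilon)$. Let $\mathcal W\ni0$ be compact and convex, and put $\mathcal S:=\mathcal S_s(\mathcal W)$. Then
$$\mathcal Y_{\rm m}(\mathcal W)\subseteq\mathcal S\oplus\frac{\varepsilon}{2(1+\sigma)}(\mathcal S-\mathcal S).$$
In particular, $\mathcal S\subseteq\mathcal Y$ implies $\mathcal Y_{\rm m}(\mathcal W)\subseteq\mathcal S\oplus\frac\varepsilon2\mathcal Y$. □

*Proof.* Let $\sum_{k<n_x}c_{tk}\zeta^k$ be the remainder of $\zeta^t$ modulo the characteristic polynomial of $A$. Then $M_{t+1}=\sum_kc_{tk}M_{k+1}$.

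Write the remainder in Newton form at the eigenvalues of $A$. The divided difference of order $k\le t$ has modulus at most $\binom tk(1-2\eta)^{t-k}$. The coefficients of the corresponding Newton polynomial have absolute sum at most $2^k$. By the binomial theorem,
$$\sum_k|c_{tk}|\le(2/\eta)^{n_x-1}(1-\eta)^t .$$
Since $s\ge n_x$ and $0\in\mathcal W$, we have $\pm M_{k+1}\mathcal W\subseteq\mathcal S-\mathcal S$ for $k<n_x$. Summing over $t\ge s$ places the tail inside $(2/\eta)^{n_x}e^{-\eta s}(\mathcal S-\mathcal S)$. The choice of $s$ gives the first claim. The second follows from $\mathcal Y-\mathcal Y\subseteq(1+\sigma)\mathcal Y$. ∎

### B. A linear program

The bilinear constraints in [1] express each disturbance value as a convex combination of points from $N$ boxes. That paper notes that fixing the weights gives an LP, and suggests one box per vertex of $\mathcal Y$. We observe that nothing is lost if every pair of a vertex and a time receives its own point. With $t,r\in\{0,\dots,s\}$ and $u\in\{1,\dots,v_{\mathcal Y}\}$, consider
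$$\begin{aligned}J_s:=\min_{e,\,q_t,\,w_{ur}}\ &\mathbf 1^\top e\\ \text{s.t. }\ &e\ge0,\quad q_t\ge0,\quad\textstyle\sum_tq_t\le g,\\ &GM_tw_{ur}\le q_t&&\text{for all }t,u,r,\\ &H\big(y_u-\textstyle\sum_rM_rw_{ur}\big)\le e&&\text{for all }u.\end{aligned}\tag{3}$$

**Proposition 2.** Let $s=s(\varepsilon)$, and let $\mathcal W_s$ be the convex hull of the origin and the points $w_{ur}$ of a solution of (3). Then $\mathcal W_s/(1+\varepsilon/2)$ is safe and $\varepsilon$-optimal. For rational data, including the vertices of $\mathcal Y$, it is computed in time polynomial in the input length, $1/\eta$ and $\log(1/\varepsilon)$. □

*Proof.* The constraints give $\mathcal S_s(\mathcal W_s)\subseteq\mathcal Y$. By convexity it suffices to cover the vertices of $\mathcal Y$, so they also give $\mathrm d(\mathcal S_s(\mathcal W_s))\le J_s$. By Lemma 2 the scaled set is safe, and by (2) its cost is at most $J_s+\varepsilon\Delta/2$.

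Conversely, let $\mathcal W$ be safe. Put $(q_t)_i:=h_{\mathcal W}(M_t^\top G_i^\top)$, and choose points $w_{ur}\in\mathcal W$ that realize $\mathrm d(\mathcal S_s(\mathcal W))$. This is feasible for (3). Hence, by Lemma 2 and (2),
$$J_s\le\mathrm d(\mathcal S_s(\mathcal W))\le J(\mathcal W)+\varepsilon\Delta/2 .$$
The two estimates give $\varepsilon$-optimality. Finally, $\log\sigma$ is polynomial in the input length, so the LP has polynomial encoding length. ∎

*Proof of Theorem 1(b).* Proposition 2 gives the first bound. For the second, apply Proposition 1(b) to an optimal set $\mathcal W$ with $\theta=\varepsilon$. The convex hull of $\mathcal P$ and the origin lies in $\mathcal W$, so it is safe. Its reachable set contains $(1-\varepsilon)\mathcal Y_{\rm m}(\mathcal W)+\varepsilon\bar y$, where $\bar y=\sum_tM_tc\in\mathcal Y$. By (2), it is $\varepsilon$-optimal. ∎

## V. Exact Solutions for Two Disturbances

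For $n_w\le2$, a polygon can be simplified without increasing its cost.

*Proof of Theorem 1(a).* Put $k:=m_{\mathcal Y}+n_yv_{\mathcal Y}$, and let $\mathcal W\subseteq\mathcal N^\perp$ be a safe polygon. By Proposition 1(a), $\mathcal W=\bigoplus_l\mathcal T_l$ for finitely many triangles and segments. Since $0\in\mathcal W$, we can translate the summands so that each contains the origin.

Let $e$ realize $J(\mathcal W)$. For each vertex $y_u$, choose $z_u\in\mathcal Y_{\rm m}(\mathcal W)$ with $H(y_u-z_u)\le e$. Since $\mathcal Y_{\rm m}$ is Minkowski additive, $z_u=\sum_lz_{ul}$ with $z_{ul}\in\mathcal Y_{\rm m}(\mathcal T_l)$. Define
$$f_l:=\Big(\big(h_{\mathcal Y_{\rm m}(\mathcal T_l)}(G_i^\top)\big)_i,\ z_{1l},\dots,z_{v_{\mathcal Y}l}\Big)\in\mathbb R^k .$$
By Carathéodory's theorem for cones, $\sum_lf_l=\sum_l\theta_lf_l$, where all $\theta_l\ge0$ and at most $k$ of them are nonzero.

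The polygon $\mathcal W':=\bigoplus_l\theta_l\mathcal T_l$ contains the origin and has at most $3k$ vertices. Its reachable set has the same support values as that of $\mathcal W$ in the directions $G_i^\top$, and it contains every $z_u$. Thus $\mathcal W'$ is safe and $J(\mathcal W')\le J(\mathcal W)$.

Now approximate an optimal set in $\mathcal N^\perp$ from inside by polygons containing the origin, and simplify each one in this way. The results are safe polygons in $\mathcal U$ with at most $3k$ vertices, and their costs tend to $J^*$. Along a subsequence their vertices converge. The limit is an optimal polygon with at most $3k$ vertices. ∎

**Remark 2.** For $n_y=2$ and an irredundant description of $\mathcal Y$, the bound is $9m_{\mathcal Y}$. This order is optimal. For the static system $y=w$ with $H=[I\ \ {-I}]^\top$, the only optimum is $\mathcal Y$ itself. □

## VI. Examples with Three or More Disturbances

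Both examples use the same observation. If $b$ is a positive combination of vectors $a_j$, then $h_{\mathcal W}(b)$ is at most the same combination of the values $h_{\mathcal W}(a_j)$. Equality requires one point of $\mathcal W$ to maximize all the $a_j$. We place the vectors $a_j$ in one output and the vectors $b$ in another, so that a good design must nearly attain many such equalities.

### A. An open set of third-order systems

*Proof of Theorem 1(c).* Let $R_\vartheta$ be the planar rotation by an angle $\vartheta$ with $\cos\vartheta=-2/5$. Define
$$S=\operatorname{diag}\big(\tfrac12,\tfrac14R_\vartheta\big),\qquad a=(1,1,0)^\top,\qquad a_j:=S^ja\quad(j\in\mathbb Z),$$
$$b=a_0+a_1+a_3+a_4,\qquad a_*=a_0+a_2+a_3,\qquad b_*=a_0+2a_1+\tfrac12a_3 .$$
The *nominal system* is $A=S^\top$, $B=I$, $C=[a\ \ b]^\top$, $D=[a_*\ \ b_*]^\top$.

For any nearby system, redefine
$$S:=B^\top A^\top B^{-\top},\qquad[a\ \ b]:=B^\top C^\top,\qquad[a_*\ \ b_*]:=D^\top .$$
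Then $M_{t+1}$ has rows $a_t^\top$ and $b_t^\top$, where $a_t=S^ta$ and $b_t=S^tb$. We shrink the neighborhood finitely many times below.

Take $\mathcal Y=[-L,1]\times[-L,L]$, with $L$ chosen in Step 2, and $H=[0\ \ 1]$. For safe $\mathcal W$, writing $h:=h_{\mathcal W}$,
$$J(\mathcal W)=L-h(b_*)-\sum_{t\ge0}h(b_t),\qquad h(a_*)+\sum_{t\ge0}h(a_t)\le1 .$$

*Step 1: a recurrence.* Let $\chi(\zeta)=\zeta^3+\chi_2\zeta^2+\chi_1\zeta+\chi_0$ be the characteristic polynomial of $S$. Nominally,
$$\chi(\zeta)=\zeta^3-\tfrac3{10}\zeta^2-\tfrac3{80}\zeta-\tfrac1{32}.$$
The vectors $a_0,a_1,a_2$ are independent and $\chi_1,\chi_2\ne0$. Hence $\{a_0,a_1,a_3\}$ and $\{a_0,a_2,a_3\}$ are bases.

Put $\tau:=\chi_1/\chi_2$. Then
$$(\zeta-\tau)\chi(\zeta)=\zeta^4+p_3\zeta^3+p_1\zeta+p_0$$
has no quadratic term. Nominally $\tau=1/8$ and $p_3=-17/40$. Both $(a_j)$ and $(\tau^j)$ satisfy
$$f_{j+4}+p_3f_{j+3}+p_1f_{j+1}+p_0f_j=0.\tag{4}$$
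Let $I:=\{0,1,3,4\}$. By (4), there is a unique vector $z_0$ with $\langle z_0,a_j\rangle=\tau^j$ for all $j\in I$. Put $u_j:=\tau^j-\langle z_0,a_j\rangle$. We claim that, for some $c>0$,
$$u_j>0\quad(j\in\mathbb Z\setminus I),\qquad u_j\ge c\tau^j\quad(j<0).\tag{5}$$

For the nominal system,
$$u_j=\frac{4^{-j}}{16}\,\psi(j-2),\qquad\psi(i):=4(2^i+2^{-i})+25\cos(i\vartheta).$$
Indeed, this expression is $8^{-j}$ minus a linear function of $a_j$, and $\psi(\pm1)=\psi(\pm2)=0$. Also $\psi(0)=33$, and $\psi(i)>32-25$ for $|i|\ge3$. So (5) holds nominally.

For nearby systems, $u_j=\tau^j+k_1\mu^j+\operatorname{Re}(k_2\omega^j)$, with $\mu,|\omega|,k_1,|k_2|$ close to $\frac12,\frac14,\frac1{16},\frac{25}{16}$. Uniformly in a neighborhood, the positive term $k_1\mu^j$ dominates for large positive $j$, and $\tau^j$ dominates for large negative $j$. Continuity handles the finitely many remaining $j\notin I$. This proves (5).

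*Step 2: a candidate optimum.* Put $z_t:=\tau^t(S^{-t})^\top z_0$. Then
$$\langle z_t,a_j\rangle=\tau^j-\tau^tu_{j-t}.\tag{6}$$
The sequence $(z_t)_{t\ge-1}$ is bounded, because $\tau$ is smaller than the modulus of every eigenvalue of $S$. Let $\mathcal W^\circ$ be the closed convex hull of the points
$$x_t^\circ:=\theta(z_t-z_{-1}),\qquad t\ge-1,$$
where $\theta>0$. It contains the origin. By (5) and (6), for $j\ge0$,
$$f_j^\circ:=h_{\mathcal W^\circ}(a_j)=\theta\tau^{-1}u_{j+1},$$
and $x_t^\circ$ attains this value whenever $j-t\in I$. In particular, $f^\circ$ solves (4), $f_0^\circ=f_2^\circ=f_3^\circ=0$ and $f_1^\circ>0$.

The vector $a_*$ remains a positive combination of $a_0,a_2,a_3$, so $h_{\mathcal W^\circ}(a_*)=0$. Choose $\theta$ so that $\sum_{j\ge0}f_j^\circ=1$. The sets $\mathcal W^\circ$ are uniformly bounded in a small neighborhood. A single large $L$ therefore makes all of them safe.

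*Step 3: optimality.* Write $b_*=\beta_0a_0+\beta_1a_1+\beta_3a_3$, and set $\beta_j=0$ for all other $j$. Determine $(\alpha_j)_{j\in I}$ from
$$b=\sum_{j\in I}\alpha_ja_j,\qquad\alpha_3+\alpha_4=\beta_1 .$$
By (4), this linear system is nonsingular because $1+p_3\ne0$. Nominally all $\alpha_j$ equal $1$ and $(\beta_0,\beta_1,\beta_3)=(1,2,\frac12)$. These seven coefficients thus stay positive. Define
$$\kappa:=\sum_{i\in I}\alpha_i,\qquad\kappa_j:=\beta_j+\sum_{i\in I,\ i\le j}\alpha_i .$$
Then $\kappa_j=\kappa$ for $j=1$ and for $j\ge4$. Also $\kappa_j<\kappa$ for $j\in\{0,2,3\}$, since the nominal values are $2,2,\frac72$ and $\kappa=4$.

For safe $\mathcal W$, put $f_j:=h(a_j)\ge0$ and
$$\delta_t:=\sum_{j\in I}\alpha_jf_{t+j}-h(b_t)\ge0,\qquad\delta_*:=\sum_j\beta_jf_j-h(b_*)\ge0 .$$
Collecting the coefficient of each $f_j$ gives
$$J(\mathcal W)-(L-\kappa)=\kappa\Big(1-h(a_*)-\sum_{j\ge0}f_j\Big)+\kappa h(a_*)+\sum_{j\in\{0,2,3\}}(\kappa-\kappa_j)f_j+\delta_*+\sum_{t\ge0}\delta_t.\tag{7}$$
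Every term on the right is nonnegative, and by Step 2 every term vanishes for $\mathcal W^\circ$. Hence $J^*=L-\kappa$.

*Step 4: nearly optimal sets.* Let $\mathcal W$ be $\varepsilon$-optimal, with $\varepsilon\ge0$. Constants may now depend on the system. By (7), the quantities $f_0$, $f_2$, $f_3$, $\sum_t\delta_t$ and $|1-\sum_jf_j|$ are all $O(\varepsilon)$.

For $t\ge0$, choose $x_t\in\mathcal W$ maximizing $\langle\cdot,b_t\rangle$. If $\mathcal W$ is a polytope, choose a vertex. Then
$$0\le f_{t+j}-\langle x_t,a_{t+j}\rangle\le\delta_t/\alpha_j\qquad(j\in I).\tag{8}$$
Thus $f$ satisfies (4) at index $t$ with residual $O(\delta_t)$.

The sequence $f-(f_1/f_1^\circ)f^\circ$ has its four initial values of size $O(\varepsilon)$, and its residuals have absolute sum $O(\varepsilon)$. All characteristic roots of (4) lie in the open unit disc, so this sequence has $\ell_1$ norm $O(\varepsilon)$. Summing it gives $f_1/f_1^\circ=1+O(\varepsilon)$. Therefore $f_j=f_j^\circ+O(\varepsilon)$, uniformly in $j$.

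By (8), $\langle x_t-x_t^\circ,S^ta_j\rangle=O(\varepsilon)$ for $j=0,1,3$. These three vectors $a_j$ form a basis, so
$$|x_t-x_t^\circ|=O(\varepsilon\|S^{-1}\|^t).$$
On the other hand, for $0\le t<t'$, (5) and (6) give
$$\langle x_t^\circ-x_{t'}^\circ,a_t\rangle=\theta\tau^{t'}u_{t-t'}\ge c\theta\tau^t .$$
The vectors $a_t$, $t\ge0$, are bounded. Hence, for small $\varepsilon>0$, the points $x_0,\dots,x_T$ are distinct for some $T\ge c'\log(1/\varepsilon)$. Together with part (b), this gives $V(\varepsilon)=\Theta(\log(1/\varepsilon))$.

If $\varepsilon=0$, all the $x_t$ are distinct. By (8), the normal cone of $\mathcal W$ at each of them has nonempty interior. The set of all points of $\mathcal W$ with this property is countable, because the interiors of their normal cones are disjoint. If $\mathcal W$ were semialgebraic, this set would be semialgebraic by the Tarski–Seidenberg theorem, and hence finite. This is a contradiction. ∎

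### B. The worst case over all systems

*Proof of Theorem 1(d).* Put $n:=n_w-1\ge2$. All constants in this proof depend only on $n$.

*Step 1: the system.* Let $E\subset\mathbb R^{n+1}$ be the hyperplane of vectors with coordinate sum zero. Let $\Lambda:=E\cap\mathbb Z^{n+1}$ be the root lattice, with roots $\Phi:=\{\mathbf e_i-\mathbf e_j:i\ne j\}$. Its Voronoi cell is
$$\mathcal V=\{x\in E:\langle x,r\rangle\le1\text{ for all }r\in\Phi\}.$$
For each root $r$, the cells $\mathcal V$ and $r+\mathcal V$ share a facet orthogonal to $r$ [15, Ch. 21]. Let $\nu$ be the number of vertices of $\mathcal V$. Their mean is zero.

For a large integer $R$, put $r_i:=\mathbf e_i-\mathbf e_{n+1}$ and
$$Z:=\Big\{\sum_{i=1}^nk_ir_i:\ k_i\in\mathbb Z,\ |k_i|\le R\Big\}.$$
Identify the disturbance space with $\mathbb R\times E$. Put $u(x):=(1,x/R)$ and $\varphi_{\mathcal W}(x):=h_{\mathcal W}(u(x))$. Consider three lists of vectors:

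1. $u(z+\xi)/(\nu|Z|)$, for $z\in Z$ and $\xi$ a vertex of $\mathcal V$;
2. $u(z)/|Z|$, for $z\in Z$;
3. the single vector $u(0)$.

Let $F_k(\mathcal W)$ be the sum of $h_{\mathcal W}$ over list $k$. Define
$$\mathcal P:=\operatorname{conv}\{\pm p_z:z\in Z\},\qquad p_z:=\big(L-|z|^2/(2R^2),\ z/R\big).$$
Choose the constant $L>0$ so that $\langle p_z,u(x)\rangle\ge0$ for all $z\in Z$ and $x\in Z+\mathcal V$. By the definition of a Voronoi cell, $\varphi_{\mathcal P}(x)=\langle p_z,u(x)\rangle$ on $z+\mathcal V$. The numbers $\gamma_k:=F_k(\mathcal P)$ are therefore bounded, and for some constant $c_0>0$,
$$\gamma_1=\gamma_2\ge L+c_0,\qquad\gamma_3=L .$$

For each vector $a$ of list $k$, introduce one Markov parameter whose $k$-th row is $a^\top/\gamma_k$ and whose other rows vanish. A shift register with $O(R^n)$ states realizes this finite impulse response. For this system,
$$\mathcal Y_{\rm m}(\mathcal W)=\prod_{k=1}^3\big[-F_k(-\mathcal W)/\gamma_k,\ F_k(\mathcal W)/\gamma_k\big].$$
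Thus $\mathcal Y_{\rm m}(\mathcal P)=\mathcal Y$ and $J^*=0$.

Let $\mathcal W$ be an $\varepsilon$-optimal polytope with $\varepsilon\le c_1R^{-2}$, where the small constant $c_1$ is chosen below. Since $\Delta=12$, we have $(1-12\varepsilon)\gamma_k\le F_k(\mathcal W)\le\gamma_k$. Hence
$$F_1(\mathcal W)-F_2(\mathcal W)=O(\varepsilon),\qquad F_2(\mathcal W)-F_3(\mathcal W)\ge c_0/2.\tag{9}$$
For $w\in\mathcal W$, safety bounds the mean of $|\langle w,u(z)\rangle|$ over $Z$ by $2\gamma_2$. The vectors $u(z)$ are bounded, and their second-moment matrix is uniformly positive definite. It follows that $|w|=O(1)$.

*Step 2: local rigidity.* For $z\in Z$, choose a vertex $w_z=(w_z^0,\omega_z)$ of $\mathcal W$ maximizing $\langle\cdot,u(z)\rangle$. The affine function $\ell_z(x):=\langle w_z,u(x)\rangle$ supports $\varphi_{\mathcal W}$ at $z$. In particular,
$$\langle\omega_z-\omega_{z'},z-z'\rangle\ge0\qquad(z,z'\in Z).\tag{10}$$

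Let $\delta_z\ge0$ be the mean of $\varphi_{\mathcal W}-\ell_z$ over the vertices of $z+\mathcal V$. The mean of $\delta_z$ over $Z$ is $F_1(\mathcal W)-F_2(\mathcal W)$. By convexity, $0\le\varphi_{\mathcal W}-\ell_z\le\nu\delta_z$ on $z+\mathcal V$.

For $z,z+r\in Z$ with $r\in\Phi$, compare $\ell_z$ and $\ell_{z+r}$ on the common facet. This shows that the component of $\omega_{z+r}-\omega_z$ orthogonal to $r$ is $O(R(\delta_z+\delta_{z+r}))$.

Let $Z'\subset Z$ be defined by $|k_i|\le R-1$, so that $Z'+\Phi\subseteq Z$. For $z\in Z'$, put
$$\bar\delta_z:=R\sum_{r\in\Phi\cup\{0\}}\delta_{z+r},\qquad\lambda_{z,r}:=\tfrac12\langle\omega_{z+r}-\omega_z,r\rangle\ge0 .$$
Then $\omega_{z+r}-\omega_z=\lambda_{z,r}r+O(\bar\delta_z)$.

Suppose that $r$, $r'$ and $r-r'$ are all roots. The cells of $z+r$ and $z+r'$ are then adjacent too. Therefore $\lambda_{z,r}r-\lambda_{z,r'}r'$ is within $O(\bar\delta_z)$ of a multiple of $r-r'$. Since $r$ and $r'$ are independent, $\lambda_{z,r}-\lambda_{z,r'}=O(\bar\delta_z)$.

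Two roots $\mathbf e_i-\mathbf e_j$ are related in this way if they share their first or their second index. For $n\ge2$, this relation connects all of $\Phi$. With $\lambda_z:=\lambda_{z,r_1}$, we obtain
$$\omega_{z+r}-\omega_z=\lambda_zr+O(\bar\delta_z)\quad(r\in\Phi),\qquad\sum_{z\in Z'}\bar\delta_z=O(c_1R^{n-1}),\tag{11}$$
where the last estimate uses (9).

*Step 3: the numbers $\lambda_z$ have a large sum.* The supporting inequality gives $\varphi_{\mathcal W}(z)-\varphi_{\mathcal W}(0)\le\langle\omega_z,z\rangle/R$. Sum over $Z$ and use (9). The points of $Z\setminus Z'$ contribute $O(R^n)$ to $\sum_z\langle\omega_z,z\rangle$. Hence, for large $R$,
$$\sum_{z\in Z'}\langle\omega_z,z\rangle\ge cR^{n+1}.$$

Expand $\langle\omega_z,z\rangle=\sum_ik_i\langle\omega_z,r_i\rangle$. By (10), $\langle\omega_z,r_i\rangle$ is nondecreasing along each lattice line in direction $r_i$. Pairing $k_i$ with $-k_i$ on each such line gives
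$$\sum_{z\in Z'}\langle\omega_z,z\rangle\le R^2\sum_{i=1}^n\sum_{z\in Z'}\langle\omega_{z+r_i}-\omega_z,r_i\rangle=O(R^2)\sum_{z\in Z'}(\lambda_z+\bar\delta_z).$$

Call $z\in Z'$ *good* if $\bar\delta_z<c_2\lambda_z$, where the constant $c_2$ is fixed in Step 4 independently of $c_1$. Every other point satisfies $\lambda_z\le\bar\delta_z/c_2$. By (11), for $c_1$ small enough,
$$\sum_{z\text{ good}}\lambda_z\ge c'R^{n-1}.\tag{12}$$

*Step 4: counting vertices.* Let $z$ be good and $z'\in Z$. There is a root $r$ with $\langle r,z'-z\rangle\ge c_3|z'-z|$. Put $\xi:=z'-z-r$. If $|z'-z|$ exceeds a suitable constant, then $\xi\ne0$ and $\langle r,\xi\rangle\ge c_3|\xi|/2$. Apply (10) to $z'$ and $z+r$, and then use (11):
$$\langle\omega_{z'}-\omega_z,\xi\rangle\ge\langle\omega_{z+r}-\omega_z,\xi\rangle\ge\big(c_3/2-O(c_2)\big)\lambda_z|\xi| .$$
For small $c_2$, this gives $|\omega_{z'}-\omega_z|\ge c_3\lambda_z/4$.

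Split the good points into residue classes modulo a fixed large multiple of $\Lambda$. One class $Z''$ carries a constant fraction of the sum (12). For $z\in Z''$, the open balls in $E$ with centers $\omega_z$ and radii $c_3\lambda_z/8$ are pairwise disjoint. Their centers and radii are $O(1)$, so comparing volumes gives $\sum_{z\in Z''}\lambda_z^n=O(1)$. By Hölder's inequality,
$$c''R^{n-1}\le\sum_{z\in Z''}\lambda_z=O\big(|Z''|^{1-1/n}\big).$$
Thus $|Z''|$ is at least a constant multiple of $R^n$. The vertices $w_z$, $z\in Z''$, are distinct. Taking $R=\lfloor(c_1/\varepsilon)^{1/2}\rfloor$ completes the proof. ∎

## VII. Volume Objectives

The LP (3) uses the vertices of $\mathcal Y$, which may be exponentially many. If size is measured by volume, the halfspace representation suffices.

### A. Computation

We use the fact that a full-dimensional bounded projection of a rational polyhedron can be sampled almost uniformly in polynomial time, to any prescribed number of bits [16]. Linear programming supplies the required membership oracle and bounding balls [19]. The idea of optimizing by sampling from a sharply peaked density is standard [17].

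**Theorem 2.** Consider either of the following objectives:

(i) $\operatorname{vol}(\mathcal W)$, assuming $\mathcal N=\{0\}$;

(ii) $\operatorname{vol}(\mathcal Y_{\rm m}(\mathcal W))$, assuming $[M_0\ \cdots\ M_{n_x}]$ has full row rank.

Given rational $(A,B,C,D,G,g,\eta,\varepsilon)$ with $\varepsilon\in(0,1)$, a randomized algorithm returns a safe polytope in halfspace form. With probability at least $3/4$, its objective is at least $1-\varepsilon$ times the maximum over all safe sets. The running time is polynomial in the input length, $1/\eta$ and $1/\varepsilon$. □

*Proof.* It suffices to obtain a factor $1-O(\varepsilon)$. Let $n=n_w$ in case (i) and $n=n_y$ in case (ii). Put $\theta:=\varepsilon/(n(n+1))$ and $s:=s(\theta)$. Define
$$\mathcal Q:=\Big\{q=(q_0,\dots,q_s)\ge0:\sum_tq_t\le g\Big\},\qquad\mathcal W(q):=\{w\in\mathcal N^\perp:GM_tw\le q_t,\ 0\le t\le s\}.$$
By Lemma 2, the polytope $\mathcal W(q)/(1+\theta)$ is safe for every $q\in\mathcal Q$.

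Let $\mathcal K(q)$ be $\mathcal W(q)$ in case (i) and $\mathcal S_s(\mathcal W(q))$ in case (ii). The function $f(q):=\operatorname{vol}\mathcal K(q)$ is upper semicontinuous, so it has a maximum $f^*=f(q^*)$ on $\mathcal Q$. Moreover,
$$q'\ge(1-\theta)q\quad\Longrightarrow\quad f(q')\ge(1-\theta)^nf(q)\ge(1-\varepsilon/2)f(q).\tag{13}$$

Every safe subset of $\mathcal N^\perp$ lies in some $\mathcal W(q)$, with $q$ given by its support values. The optimal objective is therefore at most $f^*$ in case (i). In case (ii), Lemma 2 and Proposition 1(c) bound it by $(1+(n+1)\theta)^nf^*\le e^\varepsilon f^*$.

Now sample a uniform point from
$$\Pi:=\{(q,z_1,\dots,z_k):q\in\mathcal Q,\ z_1,\dots,z_k\in\mathcal K(q)\}.$$
This set is a bounded, full-dimensional projection of a rational polyhedron. The marginal density of $q$ is proportional to $f(q)^k$.

Let $p:=m_{\mathcal Y}(s+1)$. By (13), $f\ge(1-\varepsilon/2)f^*$ on $(1-\theta)q^*+\theta\mathcal Q$, a set of volume $\theta^p\operatorname{vol}\mathcal Q$. Hence
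$$\Pr\big[f(q)<(1-\varepsilon)f^*\big]\le\theta^{-p}\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\Big)^k\le\theta^{-p}e^{-k\varepsilon/2}.$$
This is below $1/10$ for some $k=O(\varepsilon^{-1}(p\log(1/\theta)+1))$. Sampling to total variation distance $1/10$ adds at most $1/10$ to the failure probability.

Finally, choose a rational $q'$ of polynomial length with $(1-\theta)q_t\le q_t'\le(1-\theta)q_t+\theta g/(s+1)$ for all $t$. Then $q'\in\mathcal Q$. Return $\mathcal W(q')/(1+\theta)$. By (13), the rounding and the scaling lose only a factor $1-O(\varepsilon)$. ∎

### B. The largest safe set

For symmetric constraints, the exact optimum of objective (i) is determined by one multiplier per constraint. We recall two results of Minkowski [9]. First, every even finite measure on the unit sphere that is not concentrated on a great subsphere is the surface area measure $S_{\mathcal K}$ of a symmetric convex body $\mathcal K$. Second, for convex bodies in $\mathbb R^n$,
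$$\frac1n\int h_{\mathcal L}\,dS_{\mathcal K}\ge(\operatorname{vol}\mathcal K)^{1-1/n}(\operatorname{vol}\mathcal L)^{1/n},\tag{14}$$
with equality exactly when $\mathcal K$ and $\mathcal L$ are homothetic.

**Proposition 3.** Let $\mathcal N=\{0\}$ and $n_w\ge2$. A safe set of maximal volume exists and is unique up to translation.

If $\mathcal Y=-\mathcal Y$, this set can be chosen symmetric. Put $a_{it}:=M_t^\top G_i^\top$. A symmetric safe body $\mathcal W$ has maximal volume if and only if
$$S_{\mathcal W}=\sum_i\lambda_i\sum_{t:\,a_{it}\ne0}|a_{it}|\big(\delta_{a_{it}/|a_{it}|}+\delta_{-a_{it}/|a_{it}|}\big)\tag{15}$$
for some $\lambda\ge0$ supported on the constraints that are active at $\mathcal W$. Here $\delta_p$ is the unit mass at $p$. □

*Proof.* Put $n:=n_w$. Existence follows as in Lemma 1, and the maximum is positive because small balls are safe. Minkowski averages of safe sets are safe. The equality case of the Brunn–Minkowski inequality then gives uniqueness.

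If $\mathcal Y=-\mathcal Y$ and $\mathcal W$ is safe, then $(\mathcal W-\mathcal W)/2$ is safe and has no smaller volume. We may therefore restrict attention to symmetric sets.

Put $L_i(\mathcal K):=\sum_th_{\mathcal K}(a_{it})$, and let $\mu_\lambda$ denote the right side of (15). For symmetric $\mathcal K$, we have $\int h_{\mathcal K}\,d\mu_\lambda=2\sum_i\lambda_iL_i(\mathcal K)$. If (15) holds and $\mathcal K$ is safe and symmetric, then
$$\int h_{\mathcal K}\,dS_{\mathcal W}\le2\lambda^\top g=\int h_{\mathcal W}\,dS_{\mathcal W}=n\operatorname{vol}\mathcal W .$$
By (14), $\operatorname{vol}\mathcal K\le\operatorname{vol}\mathcal W$.

Conversely, let $\mathcal W$ be the symmetric maximizer. Under Minkowski combinations, $\operatorname{vol}^{1/n}$ is concave and each $L_i$ is linear. The set $\{0\}$ is strictly feasible. Lagrange duality and homogeneity give $\lambda\ge0$, supported on the active constraints, such that
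$$(\operatorname{vol}\mathcal K)^{1/n}\le\int h_{\mathcal K}\,d\mu_\lambda$$
for all symmetric $\mathcal K$, with equality at $\mathcal W$.

If $\mu_\lambda$ were concentrated on a great subsphere, long cylinders would violate this inequality. Hence $\mu_\lambda$ is the surface area measure of a symmetric body. By the equality case of (14), $\mathcal W$ is a dilate of that body. Rescaling $\lambda$ gives (15). ∎

Thus, for symmetric constraints, the facet normals of the largest safe set are the impulse-response directions $\pm a_{it}$ with $\lambda_i>0$. The set is a polytope exactly when there are finitely many such directions.

## VIII. Conclusions

Given the vertices of the constraint set, the disturbance set design problem of [1] can be solved globally, to any accuracy, by one linear program. With at most two disturbance inputs, it always has an exact polygonal solution of bounded size. With three inputs, semialgebraic descriptions fail on an open set of problems. For $n_w\ge3$, the worst-case number of vertices is of order $\log(1/\varepsilon)$ for a fixed system, and of order $\varepsilon^{-(n_w-1)/2}$ over all systems. The first lower bound extends from three inputs to more by appending zero columns to $B$ and $D$. Volume objectives can be optimized without vertex enumeration.

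Our running times are polynomial in $1/\eta$ rather than in its logarithm. We have not addressed linear difference inclusions, or the objective $\mathrm d$ when only the halfspaces of $\mathcal Y$ are given.
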